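# The Optimal Competitive Ratio for Online KL Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online KL control, in which a learner steers a Markov chain, pays the relative entropy between its transitions and the passive dynamics, and sees adversarial state costs $w$ rounds ahead. The costs need only be nonnegative. We determine which dynamics admit a dimension-free competitive ratio against the offline optimal policy. For every mixing reversible chain, the optimal ratio is exactly $1+(\Lambda-1)/w$, where $\Lambda$ is the best constant in an inequality between entropic transport costs. For positive semidefinite chains, an explicit algorithm attains the optimal excess over $1$ within a factor of two. Without reversibility, the ratio is finite if and only if the chain satisfies a forward and a reverse hypercontractive inequality. As a consequence, a noisy gradient system admits dimension-free competitive control if and only if it satisfies a log-Sobolev inequality.

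## 1 Introduction

This paper is about *online KL control*. A learner steers a stochastic system that, left alone, moves according to a Markov kernel $P$, called the *passive dynamics*. In round $t$ the learner sees the state costs $c_t,\dots,c_{t+w-1}$, picks the distribution $q_t$ of the next state $X_t$, and pays
$$c_t(X_t)+\mathrm{KL}\big(q_t\,\|\,P(X_{t-1},\cdot)\big).$$
Its goal is to pay at most a constant times the cost of the best policy that knows all the state costs in advance.

KL control was introduced under the names path integral control [Kap05] and linearly solvable Markov decision processes [Tod06]. It is a standard nonlinear counterpart of LQR control, and it includes diffusions with quadratic control cost. Its online version has been studied through regret against the best *stationary* policy, with finitely many states and bounded costs [GRW14, NG17]. When the costs change over time, the offline optimum can be far cheaper than any stationary policy.

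Guarantees against the offline optimum are known mainly for linear dynamics with quadratic or strongly convex costs [GW19, SLC+20, GH21, SLH22]. Shi et al. [SLC+20] single out constant-competitive control of general systems as an unmet goal. Existing extensions to nonlinear dynamics give sufficient conditions, and they keep strong assumptions on the costs [PSLW22, LYQ+22].

This leaves a basic question: *which stochastic dynamics can be controlled with a dimension-free competitive ratio under arbitrary state costs, and what is the best ratio?* We answer it for KL control. The dynamics are characterized in general, and the best ratio is determined whenever they are reversible.

**Contributions of this paper.** We make three contributions.

First, Section 3 gives an algorithm whose ratio does not depend on the dimension or the horizon (Theorem 1). To our knowledge this is the first competitive guarantee for KL control. The costs may be nonconvex, discontinuous or infinite. For positive semidefinite kernels the ratio is $1+(K-1)/w$, where $K$ compares the cost of commuting between two distributions with the cost of holding each in place.

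Second, Section 4 determines the optimal dimension-free ratio for every reversible kernel and every $w$ (Theorem 2). In particular, doubling the prediction window exactly halves the excess of the optimal ratio over $1$. We also show that the excess $(K-1)/w$ is optimal within a factor of two, and we characterize the nonreversible kernels with a finite ratio (Theorem 3).

Third, Section 5 applies these results. For Langevin diffusions, a finite ratio is equivalent to a log-Sobolev inequality, so a spectral gap is not enough. For the Gaussian system with autocorrelation $\rho$, the optimal ratio is $1+2\rho/(w(1-\rho)^2)$.

**Related work.** Guan, Raginsky and Willett [GRW14] introduced online KL control and proved regret $O(T^{3/4+\epsilon})$. Neu and Gómez [NG17] improved this to $O(\log^2T)$. In both papers the costs lie in $[0,1]$ and are revealed after the learner acts.

The method of rewriting a control problem as online optimization with switching costs, in order to obtain a competitive ratio, is due to Goel and Wierman [GW19]. We carry out such a rewriting on the space of state distributions. Our algorithm is a form of fixed horizon control with a random offset [LLWA12, LGW20]. The closest result is that of Lin, Goel and Wierman [LGW20], who obtain ratio $1+O(1/w)$ for nonconvex costs. They assume a growth condition on the costs and an approximate triangle inequality for movement. We assume nothing about the costs beyond nonnegativity, and our conditions on the dynamics are necessary as well as sufficient.

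The inequality defining $K$ is related to entropic Talagrand inequalities [CR20] and to transport-information inequalities [GLWY09]. Deriving a transport inequality from a dimension-free property through Sanov's theorem is an idea of Gozlan [Goz09]; see also [LY22]. Those papers concern concentration of measure. We credit other tools where we use them.

## 2 Online KL Control

Let $P$ be a Markov kernel on a Polish space $\mathcal X$, with a stationary distribution $\pi$ that is not a point mass. We assume throughout that $P$ is *mixing*, meaning that $P^kf\to\pi(f)$ in $L^2(\pi)$ for every $f\in L^2(\pi)$. We call $P$ *reversible* if it is self-adjoint on $L^2(\pi)$, and *positive* if it is also positive semidefinite. Lazy reversible chains and random-scan Gibbs samplers are positive. So are reversible continuous-time processes observed at regular intervals.

An *instance* is a sequence $c$ of Borel costs $c_t:\mathcal X\to[0,\infty]$, fixed in advance, of which only finitely many are nonzero. The system starts at $X_0\sim\pi$. In round $t\ge1$ the learner knows $X_{0:t-1}$ and $c_{1:t+w-1}$, where $w\ge1$, and it may randomize. It is not told the horizon. The case $w=1$ is the usual convention of competitive analysis.

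Let $ALG$ be the learner's expected total cost. Let $OPT$ be the least expected total cost of a policy that knows the whole instance. A learner is $\Gamma$-*competitive* if $ALG\le\Gamma\cdot OPT$ on every instance.

We are interested in ratios that survive an increase in dimension. The kernel $P^{\otimes n}$ moves $n$ copies of the system independently, while costs on $\mathcal X^n$ may couple the copies arbitrarily. Mixing, reversibility and positivity all pass from $P$ to $P^{\otimes n}$.

**Definition 1.** The *optimal dimension-free ratio* $\mathrm{CR}_w(P)\in[1,\infty]$ is the infimum of the $\Gamma\ge1$ such that, for every $n$, some learner is $\Gamma$-competitive for $P^{\otimes n}$.

Upper bounds on $\mathrm{CR}_w(P)$ apply in particular to $P$ itself. Note also that $\mathrm{CR}_w(P^{\otimes n})\le \mathrm{CR}_w(P)$.

**Notation.** Inner products and norms are taken with respect to $\pi$. We write $\mathbb P$ for the law of the stationary passive chain and $R$ for the law of $(X_0,X_1)$ under $\mathbb P$. Let $H(\mu)=\mathrm{KL}(\mu\|\pi)$. All state distributions below have finite $H$. The entropic transport cost is
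$$C(\mu,\nu)=\min\{\mathrm{KL}(\gamma\|R):\gamma\text{ is a coupling of }\mu\text{ and }\nu\}.$$
We also use
$$S(\mu,\nu)=C(\mu,\nu)-H(\mu),\qquad D(\mu,\nu)=C(\mu,\nu)-\tfrac12H(\mu)-\tfrac12H(\nu),\qquad I(\mu)=S(\mu,\mu)=D(\mu,\mu).$$
Thus $S(\mu,\nu)$ is the cost of steering $\mu$ to $\nu$ in one round, and $I(\mu)$ is the cost of holding $\mu$ in place. If $P$ is reversible, then $2D(\mu,\nu)=S(\mu,\nu)+S(\nu,\mu)$. We use the same symbols for product kernels.

Data processing gives $C(\mu,\nu)\ge\max\{H(\mu),H(\nu)\}$. Hence $S,D\ge0$ and $S(\pi,\nu)\ge H(\nu)$. If $\nu_0=\pi$, telescoping gives
$$\sum_{t=1}^TS(\nu_{t-1},\nu_t)=\sum_{t=1}^TD(\nu_{t-1},\nu_t)+\tfrac12H(\nu_T).\tag{1}$$

Unless stated otherwise, distributions carry the topology of setwise convergence, in which sublevel sets of relative entropy are compact. It follows that $C$ is convex and lower semicontinuous, and that the optimal coupling exists when $C$ is finite. It is unique by strict convexity. The Gibbs variational principle and Fenchel duality give the standard formulas
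$$C(\mu,\nu)=\sup_{f,g}\big\{\mu(f)+\nu(g)-\log\langle e^f,Pe^g\rangle\big\},\qquad S(\mu,\nu)=\sup_g\big\{\nu(g)-\mu(\log Pe^g)\big\},\tag{2}$$
where $f,g$ range over bounded Borel functions. The second follows from the first by maximizing over $f$. It shows that $S$ is also jointly convex and lower semicontinuous.

## 3 A Competitive Algorithm

Our guarantees involve three constants of the passive dynamics. Each is the least number in $[1,\infty]$ for which the stated inequality always holds.

- For positive $P$, the *commute constant* $K$ is defined by
$$S(\mu,\nu)+S(\nu,\mu)\le K\,[\,I(\mu)+I(\nu)\,].$$
- The *reverse constant* $b$ is defined by $C(\mu,\nu)\le b\,[H(\mu)+H(\nu)]$.
- The *forward constant* $\tau$ is defined by $\sum_{t=1}^TH(Q_t)\le\tau\,\mathrm{KL}(Q\|\mathbb P)$. Here $T$ is arbitrary and $Q$ is any law of $X_{1:T}$, with marginals $Q_t$.

The last two are the entropic forms of the hypercontractive inequalities $\langle f,Pg\rangle\ge\|f\|_{1/b}\|g\|_{1/b}$ and $\mathbb E\prod_tf_t(X_t)\le\prod_t\|f_t\|_\tau$ for positive functions; see [CR20, CC09].

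The algorithm plans over blocks of $w$ rounds. It decouples consecutive blocks by replacing the steering cost $S(\mu,\nu)$ between them with an upper bound $A(\mu)+B(\nu)$.

> **Algorithm 1** (with functions $A$ and $B$)
>
> 1. Draw $o$ uniformly from $\{1,\dots,w\}$. Call round $t$ a *cut* if $t\equiv o \pmod w$. Start a new block at round $1$ and at every cut.
> 2. At the start of a block $[t_0,t_1]$, choose $\mu_{t_0},\dots,\mu_{t_1}$ to minimize
> $$B(\mu_{t_0})+\sum_{t=t_0}^{t_1}\mu_t(c_t)+\sum_{t=t_0+1}^{t_1}S(\mu_{t-1},\mu_t)+A(\mu_{t_1}).$$
> If $t_0=1$ is not a cut, use $S(\pi,\mu_1)$ in place of $B(\mu_1)$.
> 3. In round $t$, draw $X_t$ given $X_{t-1}$ from the optimal coupling of $\mu_{t-1}$ and $\mu_t$, where $\mu_0=\pi$.

**Theorem 1.** *Make one of the following choices.*

*(a) If $P$ is positive, let $A=\frac12(KI-H)$, $B=\frac12(KI+H)$ and $\Gamma=K$.*

*(b) For any $P$, let $A=(b-1)H$, $B=bH$ and $\Gamma=(2b-1)\tau$.*

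*If $\Gamma<\infty$, then Algorithm 1 is $\big(1+\frac{\Gamma-1}{w}\big)$-competitive for $P^{\otimes n}$, for every $n$.*

Step 2 is a convex program over distributions, even when the costs are nonconvex. With $w=1$ and choice (b), its solution is the tempered Gibbs distribution $\mu_t\propto e^{-c_t/(2b-1)}\pi$.

The proof uses three lemmas. Lemma 1 turns the control problem into online optimization with switching costs. Lemma 2 shows that every policy pays the holding cost of each distribution it visits. Lemma 3 removes the dependence on dimension.

For a sequence of distributions with $\nu_0=\pi$, and for a finite sequence $\nu_{1:T}$, define respectively
$$F_c(\nu)=\sum_{t\ge1}\big[\nu_t(c_t)+S(\nu_{t-1},\nu_t)\big],\qquad J(\nu_{1:T})=H(\nu_1)+\sum_{t=2}^TS(\nu_{t-1},\nu_t).$$

**Lemma 1.** *A policy of finite cost with $X_t\sim\nu_t$ pays at least $F_c(\nu)$, and $H(\nu_t)\le F_c(\nu)$ for all $t$. Following the optimal couplings between consecutive $\nu_t$ costs exactly $F_c(\nu)$. In particular, $OPT=\inf_\nu F_c(\nu)$. Moreover,*
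$$J(\nu_{1:T})=\min\{\mathrm{KL}(Q\|\mathbb P):Q\text{ has marginals }\nu_1,\dots,\nu_T\}.\tag{3}$$

*Proof.* Let $\gamma_t$ be the law of $(X_{t-1},X_t)$. By convexity of relative entropy, the expected control cost in round $t$ is at least
$$\mathrm{KL}(\gamma_t\|\nu_{t-1}\otimes P)=\mathrm{KL}(\gamma_t\|R)-H(\nu_{t-1})\ge S(\nu_{t-1},\nu_t).$$
Equality holds for the Markov policy built from the optimal couplings. Since $H(\nu_t)\le H(\nu_{t-1})+S(\nu_{t-1},\nu_t)$, the bound on $H(\nu_t)$ follows by induction. The same argument, applied to the terms of the chain rule for $\mathrm{KL}(Q\|\mathbb P)$, gives (3). ∎

The next lemma is the nonnegativity of the Sinkhorn divergence, due to Feydy et al. [FSV+19]. We include the proof for our setting.

**Lemma 2.** *If $P$ is positive, then $2C(\mu,\nu)\ge C(\mu,\mu)+C(\nu,\nu)$. Equivalently, $2D(\mu,\nu)\ge I(\mu)+I(\nu)$.*

*Proof.* The objective for $C(\mu,\mu)$ in (2) is concave and symmetric in $(f,g)$, so
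$$C(\mu,\mu)=\sup_f\{2\mu(f)-\log\langle e^f,Pe^f\rangle\}.$$
Positivity gives $\langle e^f,Pe^g\rangle^2\le\langle e^f,Pe^f\rangle\langle e^g,Pe^g\rangle$. Substitute this into (2) and maximize over $f$ and $g$ separately. ∎

**Lemma 3.** *The constants $K$, $b$ and $\tau$ of $P^{\otimes n}$ are at most those of $P$.*

*Proof.* By induction it suffices to treat a product of two kernels that satisfy the relevant inequality with the same finite constant. For a distribution $\mu$ on the product, let $\mu^1$ be its first marginal. Let $\mu_x$ be the conditional law of the second coordinate given that the first is $x$. The chain rule gives
$$H(\mu)=H(\mu^1)+\mathbb E_{X\sim\mu^1}H(\mu_X).\tag{4}$$

We use Marton's sequential coupling [Mar96], as in [CR20]. Draw $(X,Y)$ from the optimal coupling of $\mu^1$ and $\nu^1$, and then couple $\mu_X$ and $\nu_Y$ optimally. The optimal coupling is a measurable function of its marginals, since it is unique and its graph is Borel. The chain rule gives
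$$C(\mu,\nu)\le C(\mu^1,\nu^1)+\mathbb E\,C(\mu_X,\nu_Y).$$
Together with (4), this proves the claim for $b$. For positive kernels it also gives
$$2D(\mu,\nu)\le K\big[I(\mu^1)+\mathbb E\,I(\mu_X)+I(\nu^1)+\mathbb E\,I(\nu_Y)\big].$$

To prove the claim for $K$, it remains to show that $I(\mu^1)+\mathbb E\,I(\mu_X)\le I(\mu)$. Let $((X,X'),(Y,Y'))$ be the optimal coupling of $\mu$ with itself. Let $\alpha$ and $\beta$ be the conditional laws of $X'$ and $Y'$ given $(X,Y)$. By the chain rule and Lemma 2,
$$C(\mu,\mu)\ge C(\mu^1,\mu^1)+\mathbb E\,C(\alpha,\beta)\ge C(\mu^1,\mu^1)+\tfrac12\mathbb E\,C(\alpha,\alpha)+\tfrac12\mathbb E\,C(\beta,\beta).$$
We have $\mathbb E[\alpha\mid X]=\mu_X$ and $\mathbb E[\beta\mid Y]=\mu_Y$, and both $X$ and $Y$ have law $\mu^1$. By Jensen's inequality the right side is at least $C(\mu^1,\mu^1)+\mathbb E\,C(\mu_X,\mu_X)$. Subtracting (4) gives the required bound.

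Finally, let $Q$ be a law of $(X_t,X_t')_{t\le T}$. Apply the chain rule, and then the inequality for $\tau$ to each factor. This gives
$$\tau\,\mathrm{KL}(Q\|\mathbb P)\ge\sum_t\Big[H(\mathrm{law}(X_t))+\mathbb E\,H\big(\mathrm{law}(X'_t\mid X_{1:T})\big)\Big].$$
By convexity, conditioning on $X_t$ alone can only decrease the second term. By (4), the right side is therefore at least $\sum_tH(Q_t)$. ∎

We can now prove the theorem.

*Proof of Theorem 1.* By Lemma 3 we may take $n=1$. Under either choice, $A(\pi)=B(\pi)=0$, and the definition of $K$ or $b$ gives
$$S(\mu,\nu)\le A(\mu)+B(\nu).\tag{5}$$
In particular $A\ge0$ and $B\ge H$, so the objective in Step 2 dominates each $H(\mu_t)$. The objective is also convex and lower semicontinuous. This is immediate for (b). For (a), telescoping removes the $H$ terms and replaces each $S$ by $D$, which is an average of two steering costs. Hence a minimizer exists.

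Next, every sequence with $\nu_0=\pi$ satisfies
$$\sum_{t\ge1}(A+B)(\nu_t)\le\Gamma\sum_{t\ge1}S(\nu_{t-1},\nu_t).\tag{6}$$
For (a), we have $A+B=KI$, and Lemma 2 and (1) give
$$\sum_{t<T}I(\nu_t)\le\sum_{t\le T}D(\nu_{t-1},\nu_t)\le\sum_{t\le T}S(\nu_{t-1},\nu_t).$$
For (b), we have $A+B=(2b-1)H$, and (3) gives
$$\sum_{t\le T}H(\nu_t)\le\tau J(\nu_{1:T})\le\tau\sum_{t\le T}S(\nu_{t-1},\nu_t).$$

Let $F^o_c$ be $F_c$ with $S(\nu_{t-1},\nu_t)$ replaced by $A(\nu_{t-1})+B(\nu_t)$ at every cut $t$. This is the sum of the block objectives, so the algorithm's sequence $\mu$ minimizes it. By (5), $F_c(\mu)\le F_c^o(\mu)\le F_c^o(\nu)$ for every $\nu$. Each round is a cut with probability $1/w$, so (6) gives
$$ALG\le\mathbb E_o F_c^o(\nu)\le F_c(\nu)+\frac{\Gamma-1}{w}\sum_tS(\nu_{t-1},\nu_t)\le\Big(1+\frac{\Gamma-1}{w}\Big)F_c(\nu).$$
Taking the infimum over $\nu$ completes the proof. ∎

## 4 The Optimal Competitive Ratio

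The offline policy knows which distribution it must reach next, and can position itself accordingly. The following constant measures the cost of losing that knowledge.

**Definition 2.** For reversible $P$, the *decoupling constant* $\Lambda$ is the least number in $[1,\infty]$ such that
$$\frac1{r^2}\sum_{i,j=1}^rD(\mu^i,\nu^j)\le\Lambda\cdot\frac1r\sum_{i=1}^rD(\mu^i,\nu^i)\tag{7}$$
for all $n$ and $r$, and all pairs $(\mu^i,\nu^i)$ of distributions on $\mathcal X^n$.

By repeating pairs and passing to the limit, (7) extends to arbitrary probability weights, with $p_ip_j$ on the left and $p_i$ on the right. Also, $S-D$ is a sum of functions of one argument. So the difference between the two averages in (7) is unchanged when $D$ is replaced by $S$.

Our main result is that this constant determines the optimal ratio.

**Theorem 2.** *For every reversible $P$ and every $w\ge1$,*
$$\mathrm{CR}_w(P)=1+\frac{\Lambda-1}{w}.$$

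The definition of $\Lambda$ ranges over all dimensions. The next theorem gives bounds that involve only one copy of the system, and it also covers nonreversible dynamics.

**Theorem 3.** *If $P$ is positive, then*
$$\frac{K-1}{2w}\le \mathrm{CR}_w(P)-1\le\frac{K-1}{w}.$$
*For every $P$,*
$$\frac{\max\{\tau,\,b-1\}-1}{2w}\le \mathrm{CR}_w(P)-1\le\frac{(2b-1)\tau-1}{w}.$$
*In particular, $\mathrm{CR}_w(P)$ is finite if and only if both $\tau$ and $b$ are finite.*

All the lower bounds come from one construction. The adversary offers many equally cheap trajectories and withdraws almost all of them in each round. The offline policy follows the one that survives. The learner has to change trajectories once every $w$ rounds.

**Lemma 4.** *Let $\nu^1,\dots,\nu^r$ be sequences of $T\ge2$ distributions with $a=\frac1r\sum_iJ(\nu^i)<\infty$. Suppose that $0<\Delta<\infty$ and that, for $2\le t\le T$,*
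$$\frac1{r^2}\sum_{i,j}S(\nu^i_{t-1},\nu^j_t)\ge\frac1r\sum_iS(\nu^i_{t-1},\nu^i_t)+\Delta.\tag{8}$$
*Then $\mathrm{CR}_w(P)\ge1+m\Delta/a$, where $m=\lfloor(T-1)/w\rfloor$.*

*Proof.* We have $a>0$, since otherwise every $\nu_t^i$ equals $\pi$ and (8) fails. Put $L=a+m\Delta$. Fix an integer $M>T$ and a number $0<\epsilon<L$.

**The candidates.** A *candidate* is a string in $\mathcal Z=\{1,\dots,M\}^T$. For every map $g:\mathcal Z\to\{1,\dots,r\}$, create a group of $k$ coordinates, so that $n=kr^{|\mathcal Z|}$. For $x\in\mathcal X^n$, let $\hat x_g$ be the empirical distribution of group $g$. Fix a metric $\mathrm{dist}$ for weak convergence, and define
$$E_t(z)=\big\{x:\ \mathrm{dist}(\hat x_g,\nu_t^{g(z)})\le\delta\text{ for every }g\big\}.$$
A sequence of candidates $z_1,\dots,z_T$ *switches* at $t$ if $z_t\ne z_{t-1}$. Let $G$ be the set of paths $x_{1:T}$ such that $x_t\in E_t(z_t)$ for all $t$, for some sequence with at least $m$ switches.

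For uniformly random $g$, the labels $g(z)$ of distinct candidates are independent and uniform. By (8), every sequence with at least $m$ switches therefore satisfies
$$\mathbb E_g\,J\big(\nu_1^{g(z_1)},\dots,\nu_T^{g(z_T)}\big)\ge a+m\Delta=L.$$

Consider the $T$ empirical marginals of $k$ independent passive trajectories. By Sanov's theorem and the contraction principle [DZ98, Theorems 6.2.10 and 4.2.1], they obey a large deviation principle in the weak topology. Its rate function is lower semicontinuous, and equals $J$ by (3). Hence, for any target $\nu_{1:T}$ and any $y<J(\nu_{1:T})$, the probability that all $T$ marginals lie within $\delta$ of the target is at most $e^{-ky}$, for small $\delta$ and large $k$.

The groups are independent under $\mathbb P$, and the number of candidate sequences does not depend on $k$. We can thus fix $\delta>0$ so that, for all large $k$,
$$\mathbb P(G)\le e^{-n(L-\epsilon)}.\tag{9}$$

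**The instance.** Draw $\zeta$ uniformly from $\mathcal Z$. A candidate is *alive* at stage $t$ if its first $t$ letters agree with those of $\zeta$. For $1\le t\le T$, let the cost in round $N+t$ be zero on the union of the sets $E_t(z)$ over alive candidates $z$, and $nL$ elsewhere. All other costs are zero. Write $Y_t=X_{N+t}$.

**The offline cost.** Fix $\zeta$, and let $\phi(x)$ be the passive expectation of $\exp(-\sum_tc_{N+t}(Y_t))$ given $Y_1=x$. This function does not depend on $N$ and is bounded away from zero. Writing $P$ and $\pi$ for the $n$-fold products, the Gibbs variational principle and mixing give
$$OPT=-\pi(\log P^{N+1}\phi)\ \longrightarrow\ -\log\pi(\phi)=\min_Q\Big\{\mathrm{KL}(Q\|\mathbb P)+\mathbb E_Q\sum_tc_{N+t}(Y_t)\Big\}$$
as $N\to\infty$, where $Q$ ranges over laws of $Y_{1:T}$.

Choose $Q$ with independent coordinates, where those in group $g$ follow the minimizer in (3) for $\nu^{g(\zeta)}$. Then $\mathrm{KL}(Q\|\mathbb P)=na$. By the law of large numbers, $Q(Y_t\in E_t(\zeta)\text{ for all }t)\to1$ as $k\to\infty$, so the expected state cost is $o(n)$. Taking $k$ large and then $N$ large, we get $OPT\le n(a+\epsilon)$ for every $\zeta$.

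**The online cost.** Fix any learner. If $c_{N+t}(Y_t)=0$, let $Z_t$ be the lexicographically first alive candidate with $Y_t\in E_t(Z_t)$. The learner has seen only costs determined by the first $t+w-1$ letters of $\zeta$. So $Z_t$ is independent of letter $t+w$, and it is still alive at stage $t+w$ with probability at most $1/M$.

With probability at least $1-T/M$, therefore, either the learner pays a state cost of $nL$, or $Z_t\ne Z_{t+w}$ for every $t\le T-w$. In the second case $Y_{1:T}\in G$.

Let $Q_\zeta$ be the law of $Y_{1:T}$ under the learner, given $\zeta$. By the chain rule, convexity and data processing, its expected control cost is at least
$$\mathrm{KL}(Q_\zeta\|\mathbb P)\ge Q_\zeta(G)\log\frac1{\mathbb P(G)}-\log2.$$
Combining this with (9), we obtain
$$\mathbb E_\zeta\,ALG\ge(1-T/M)\,n(L-\epsilon)-\log2.$$
Some $\zeta$ attains this bound. Divide by $n(a+\epsilon)$ and let $k\to\infty$. Then let $M\to\infty$ and $\epsilon\to0$. This gives $\mathrm{CR}_w(P)\ge L/a$. ∎

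The matching upper bound combines posterior sampling with a minimax argument, a method used for regret bounds in [BDKP15].

*Proof of Theorem 2.* **Lower bound.** We may assume $\Lambda>1$. Fix $1\le\ell<\Lambda$. There are pairs $(\mu^i,\nu^i)$ on some $\mathcal X^n$ such that
$$d=\frac1r\sum_iD(\mu^i,\nu^i)<\infty,\qquad d'=\frac1{r^2}\sum_{i,j}D(\mu^i,\nu^j)>\ell d.$$
Choose a finite $\Delta$ with $(\ell-1)d<\Delta\le d'-d$. Let the $i$th sequence alternate between $\mu^i$ and $\nu^i$. Since $D$ is symmetric, (8) holds at every step, and $a=Td+O(1)$. Apply Lemma 4 to $P^{\otimes n}$ and let $T\to\infty$. This gives $\mathrm{CR}_w(P)\ge1+(\ell-1)/w$. Now let $\ell\uparrow\Lambda$.

**Upper bound against a known prior.** Assume $\Lambda<\infty$, fix $n$, and put $\Gamma=1+(\Lambda-1)/w$. We need only consider instances with finite $OPT$.

A *plan* $\mu$ assigns a distribution $\mu(h)$ to each history $h=c_{1:t+w-1}$. Write $F_c(\mu)$ for the cost of the sequence it produces on $c$. By Lemma 1, every plan is implemented by a learner at that cost. Conversely, the state distributions of any learner of finite cost form a plan of no greater cost.

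We claim that for every finitely supported prior on instances and every $\epsilon>0$, some plan satisfies
$$\mathbb E\,F_c(\mu)\le\Gamma\,\mathbb E\,OPT(c)+\epsilon.\tag{10}$$
For each $c$ in the support, choose $\nu^c$ with $F_c(\nu^c)\le OPT(c)+\epsilon/\Gamma$. Form blocks as in Algorithm 1. At the start of a block $[t_0,t_1]$, draw a fresh sample $\tilde c$ from the posterior given $c_{1:t_1}$, and follow $\nu^{\tilde c}$ during the block.

The sample has the prior as its law, and it agrees with $c$ through round $t_1$. So the expected state costs and the expected steering costs inside the block equal those of $\nu^c$. The same holds for the steering cost in round $1$.

Now consider a cut $t\ge2$. Given $c_{1:t-1}$, the samples used in the previous and current blocks are independent, and both have the posterior law given $c_{1:t-1}$. By the weighted form of (7), the expected steering cost in round $t$ exceeds that of $\nu^c$ by at most
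$$(\Lambda-1)\,\mathbb E\,D(\nu^c_{t-1},\nu^c_t).$$
Each round is a cut with probability $1/w$, and $\sum_tD(\nu^c_{t-1},\nu^c_t)\le F_c(\nu^c)$ by (1). This proves (10).

**Removing the prior.** Let $\mathcal C$ be a finite set of instances and let $\epsilon>0$. Let $\mathcal V\subset\mathbb R^{\mathcal C}$ be the set of vectors that dominate $(F_c(\mu)-\Gamma\,OPT(c))_{c\in\mathcal C}$ for some plan $\mu$. This set is convex and bounded below. It is nonempty by (10) for the uniform prior.

Suppose $\mathcal V$ contains no vector with all entries below $\epsilon$. Then separation gives a probability vector $p$ with $p\cdot v\ge\epsilon$ on $\mathcal V$. Because $\mathcal V$ is bounded below, mixing $p$ with a small amount of the uniform distribution gives a prior $p'$ of full support with $p'\cdot v\ge\epsilon/2$ on $\mathcal V$. This contradicts (10), applied to $p'$ with error $\epsilon/4$. So some plan satisfies
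$$F_c(\mu)\le\Gamma\,OPT(c)+\epsilon\qquad\text{for all }c\in\mathcal C.\tag{11}$$

To pass to all instances, regard each history $h$ as an instance by appending zeros. The set of plans
$$\mathcal K=\prod_h\{\mu(h):H(\mu(h))\le\Gamma\,OPT(h)+1\}$$
is compact by Tychonoff's theorem. Each $F_c$ is lower semicontinuous. So for each $c$ and each $\epsilon\in(0,1]$, the inequality in (11) defines a closed subset of $\mathcal K$.

These sets have the finite intersection property. Indeed, enlarge a finite $\mathcal C$ to contain the finitely many truncations of its members, and take a plan satisfying (11). If $h$ is a history of a member of $\mathcal C$, then Lemma 1 gives $H(\mu(h))\le F_h(\mu)\le\Gamma\,OPT(h)+1$. On every other history, set $\mu(h)=\pi$. The resulting plan lies in $\mathcal K$.

By compactness, one plan lies in all these closed sets. It is $\Gamma$-competitive. ∎

*Proof of Theorem 3.* The upper bounds are Theorem 1. For positive $P$, applying (7) to the pairs $(\mu,\mu)$ and $(\nu,\nu)$ gives $K\le2\Lambda-1$. Theorem 2 then gives the first lower bound.

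For general $P$, index the passive chain by $\mathbb Z$. Let $Q^1,Q^2$ be laws on $\mathcal X^{\mathbb Z}$ with marginals $\nu^1_u,\nu^2_u$. Suppose that, for some integer $U$ and some finite $x$,
$$\eta:=\mathrm{KL}(Q^1\|\mathbb P)+\mathrm{KL}(Q^2\|\mathbb P)<x\le\sum_{u=1}^US(\nu^1_{u-1},\nu^2_u).$$
We run shifted copies side by side. For $1\le t\le T$, define distributions on $\mathcal X^{T+U}$ by
$$\tilde\nu^i_t=\bigotimes_{j=1-U}^{T}\nu^i_{t-j}.$$

Both $H$ and $S$ are additive on product distributions. For $S$, this holds because the relative entropy of a law with respect to a product measure is at least the sum of the relative entropies of its marginals, with equality for product laws.

By (3), the value of $J$ on any finite stretch of $\nu^i$ is at most $\mathrm{KL}(Q^i\|\mathbb P)$. Hence $a\le(T+U)\eta/2$. Also, at each $2\le t\le T$, the two diagonal terms in (8) sum to at most $\eta$. The indices $t-j$ cover $1,\dots,U$, so $S(\tilde\nu^1_{t-1},\tilde\nu^2_t)\ge x$. Thus (8) holds with $\Delta=(x-\eta)/4$. Lemma 4 with $T\to\infty$ gives
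$$\mathrm{CR}_w(P)\ge1+\frac{x/\eta-1}{2w}.$$

It remains to choose $Q^1$ and $Q^2$. If $\tau>1$, take $Q^1=\mathbb P$, and let $Q^2$ have an arbitrary density depending on $X_{1:U}$. Since $S(\pi,\nu)\ge H(\nu)$, the ratio $x/\eta$ can approach $\tau$.

If $b>2$, take $U=1$, and let $Q^1$ and $Q^2$ have densities $\frac{d\mu}{d\pi}(X_0)$ and $\frac{d\nu}{d\pi}(X_1)$. Then $\eta=H(\mu)+H(\nu)$ and $S(\mu,\nu)\ge C(\mu,\nu)-\eta$, so $x/\eta$ can approach $b-1$. When $\tau=1$ or $b\le2$, the corresponding bound is trivial. ∎

## 5 Applications

We now evaluate the optimal ratio for some standard systems.

### 5.1 Gradient systems and continuous-time chains

Let $V:\mathbb R^d\to\mathbb R$ be smooth, with $\pi\propto e^{-V}$ a probability distribution. Consider the nonlinear system
$$dX=(-\nabla V(X)+u)\,dt+\sqrt2\,dW$$
with control cost $\frac14\int|u|^2dt$. A state cost is charged every $s$ units of time.

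Let $(P_s)$ be the uncontrolled semigroup. By Girsanov's theorem and Föllmer's construction [Föl85], the least expected control cost of moving from $x$ to a distribution $q$ in time $s$ is $\mathrm{KL}(q\|P_s(x,\cdot))$. This problem is therefore KL control for $P_s$. That kernel is mixing, and it is positive because $P_s=P_{s/2}^2$.

The following result covers this diffusion, and also every irreducible reversible continuous-time chain on a finite set. Let $\mathcal E$ be the Dirichlet form and $\lambda$ the spectral gap. Let $\alpha\ge0$ be the log-Sobolev constant, the largest number such that $\alpha\,\mathrm{Ent}_\pi(f^2)\le2\mathcal E(f,f)$ for all $f$.

**Corollary 1.** *For every $s>0$,*
$$\max\Big\{\frac2{\alpha s},\ \coth^2\frac{\lambda s}2\Big\}\le K(P_s)\le\coth^2\frac{\alpha s}2.$$
*Hence, for any $s$ and $w$, $\mathrm{CR}_w(P_s)$ is finite if and only if $\alpha>0$.*

For example, the ratio is finite if $V$ is a bounded perturbation of a strongly convex function, as is the case for a quartic double well. It is infinite for $V(x)=(1+|x|^2)^{p/2}$ with $1\le p<2$, which has a spectral gap but no log-Sobolev inequality; see [BGL14] for both facts.

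Fast mixing is not enough in finite spaces either. Consider the chain on $N$ states that resamples uniformly at rate one. Its mixing time is bounded, but testing with the indicator of a state gives $\alpha\le2/\log N$. Therefore $K(P_1)\ge\log N$.

*Proof.* **Upper bound.** Suppose $\alpha>0$ and put $\rho=e^{-\alpha s}$. For positive $g$ and $q-1=\rho^{-2}(p-1)$, the log-Sobolev inequality implies the following.

- If $p>1$, then $\|P_sg\|_q\le\|g\|_p$ [Gro75, Bak94].
- If $p<1$, then $\|P_sg\|_q\ge\|g\|_p$ ([Bak94] for diffusions, [MOS13, Theorem 1.10] for finite chains).

Take $p=1\pm\rho$ and apply Hölder's inequality and its reverse. For positive $f,g$, this gives
$$\|f\|_{1-\rho}\|g\|_{1-\rho}\le\langle f,P_sg\rangle\le\|f\|_{1+\rho}\|g\|_{1+\rho}.$$
Since $\sup_f\{\mu(f)-\log\|e^f\|_p\}=H(\mu)/p$, formula (2) yields
$$\frac{H(\mu)+H(\nu)}{1+\rho}\le C(\mu,\nu)\le\frac{H(\mu)+H(\nu)}{1-\rho}.$$
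Thus $2D(\mu,\nu)\le\frac{1+\rho}{1-\rho}[H(\mu)+H(\nu)]$ and $H\le\frac{1+\rho}{1-\rho}I$. It follows that $K\le\big(\frac{1+\rho}{1-\rho}\big)^2=\coth^2(\alpha s/2)$.

**Lower bound in terms of $\alpha$.** Let $\nu=f^2\pi$, where $f\ge0$ is bounded and lies in the domain of $\mathcal E$. We use the Donsker–Varadhan bound $I(\nu)\le s\,\mathcal E(f,f)$ [DV75], whose proof is short.

For bounded $g$, put $u_t=P_te^g$. By reversibility and the AM-GM inequality, $\langle f^2/u_t,P_hu_t\rangle\ge\langle f,P_hf\rangle$. So for $t>0$,
$$\frac d{dt}\nu(\log u_t)=\lim_{h\downarrow0}\frac{\langle f^2/u_t,P_hu_t\rangle-1}{h}\ge-\mathcal E(f,f).$$
Integrating over $[0,s]$ and using (2) proves the bound.

If $K<\infty$, we conclude that
$$\mathrm{Ent}_\pi(f^2)=H(\nu)\le S(\pi,\nu)+S(\nu,\pi)\le K\,I(\nu)\le Ks\,\mathcal E(f,f).$$
Truncating $|f|$ extends this to the whole domain, so $\alpha\ge2/(Ks)$.

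**Lower bound in terms of $\lambda$.** Let $g$ be bounded, with mean zero and variance one. Put $\theta=\langle g,P_sg\rangle<1$, $\sigma=e^{-\lambda s}$ and $v=\|g+P_sg\|_2^2$. Then $(1+\theta)^2\le v\le(1+\sigma)^2$.

Let $\mu_\pm=(1\pm\epsilon(g+P_sg))\pi$. Up to $O(\epsilon^3)$,
$$H(\mu_\pm)=\tfrac12\epsilon^2v,\qquad C(\mu_\pm,\mu_\pm)\le\epsilon^2(1+\theta),\qquad C(\mu_+,\mu_-)\ge\epsilon^2\frac{(1+\theta)^2}{1-\theta}.$$
The second estimate uses the coupling $(1\pm\epsilon(g(x)+g(y)))R$. The third uses the test functions $\pm\epsilon\frac{1+\theta}{1-\theta}g$ in (2).

Substitute these into the definition of $K$ and let $\epsilon\to0$. We obtain
$$K(1-\theta^2)\ge\frac{2(1+\theta)^2}{1-\theta}-(1+\sigma)^2.$$
We can choose $g$ with $\theta$ arbitrarily close to $\sigma$, so $K\ge\big(\frac{1+\sigma}{1-\sigma}\big)^2=\coth^2(\lambda s/2)$. The last claim of the corollary follows from Theorem 3. ∎

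### 5.2 Linear Gaussian systems

For quadratic $V$, the decoupling constant can be computed exactly.

**Corollary 2.** *Let $0<\rho<1$, and let $P$ be the kernel of $X_t=\rho X_{t-1}+\sqrt{1-\rho^2}\,\xi_t$, where the $\xi_t$ are independent standard Gaussians. Then*
$$\mathrm{CR}_w(P)=1+\frac{2\rho}{w(1-\rho)^2}.$$

In particular, the first lower bound in Theorem 3 is attained.

*Proof.* Put $\kappa=2\rho/(1-\rho)^2$. This is the Ornstein–Uhlenbeck kernel, for which $\alpha=\lambda$ and $\rho=e^{-\alpha s}$. Corollary 1 gives $K=1+2\kappa$, so Theorem 3 gives the lower bound.

By Theorem 2, it remains to show that $\Lambda\le1+\kappa$. It suffices to prove that, for any couplings $\gamma^i$ of $(\mu^i,\nu^i)$,
$$\frac1{r^2}\sum_{i,j}C(\mu^i,\nu^j)+\frac\kappa{2r}\sum_i\big[H(\mu^i)+H(\nu^i)\big]\le\frac{1+\kappa}r\sum_i\mathrm{KL}(\gamma^i\|R).\tag{12}$$
The left side is lower semicontinuous. After approximating in total variation and in relative entropy, we may therefore assume that each $d\gamma^i/dR$ is smooth, positive, and constant outside a compact set.

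Let $(W,W')$ be a Brownian motion in $\mathbb R^{2n}$ whose law at time one is $R$. For adapted drifts, write $\|u\|^2=\mathbb E\int_0^1|u|^2dt$, with the corresponding inner product, and put
$$q(u,v)=\frac{\|u\|^2+\|v\|^2-2\rho\langle u,v\rangle}{2(1-\rho^2)}.$$
We use the drift representation of entropy [Föl85, Leh13]. It states that the law of $(W_1+\int_0^1u\,dt,\ W_1'+\int_0^1v\,dt)$ has relative entropy at most $q(u,v)$ with respect to $R$. It also states that each $\gamma^i$ as above arises, with equality, from drifts $(u^i,v^i)$ adapted to this Brownian motion.

The drifts $(u^i,v^j)$ couple $\mu^i$ with $\nu^j$, so $C(\mu^i,\nu^j)\le q(u^i,v^j)$. The same representation for $W$ and $W'$ separately gives $H(\mu^i)\le\frac12\|u^i\|^2$ and $H(\nu^i)\le\frac12\|v^i\|^2$.

Let $m=\frac1{2r}\sum_i(\|u^i\|^2+\|v^i\|^2)$ and $\bar q=\frac1r\sum_iq(u^i,v^i)$. Then $\bar q\ge m/(1+\rho)$. Writing $\bar u,\bar v$ for the average drifts, we have
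$$\frac1{r^2}\sum_{i,j}q(u^i,v^j)=\bar q+\frac\rho{1-\rho^2}\cdot\frac1r\sum_i\langle u^i-\bar u,v^i-\bar v\rangle\le\bar q+\frac{\rho m}{1-\rho^2}.$$
The left side of (12) is therefore at most
$$\bar q+\frac{\rho m}{1-\rho^2}+\frac{\kappa m}2=\bar q+\frac{\kappa m}{1+\rho}\le(1+\kappa)\bar q,$$
which is the right side of (12). ∎

## 6 Concluding Remarks

We have characterized the passive dynamics for which online KL control has a dimension-free competitive ratio. For reversible dynamics we have found the optimal ratio at every prediction window. For gradient systems, the condition for a finite ratio is the log-Sobolev inequality.

Two questions remain. The first is whether the supremum over dimensions in the definition of $\Lambda$ can be removed, and whether an exact formula holds without reversibility. For nonreversible kernels our bounds leave a quadratic gap. The second is computational. The learner in Theorem 2 comes from a compactness argument, and Algorithm 1 optimizes over distributions on the whole state space. It would be useful to know which classes of costs allow these ratios to be attained in time polynomial in the dimension.
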